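# Real-Time Reconstruction of a Poisson Counting Process through Queues: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, and Ephremides found the long-run average distortion of a Poisson counting process that is sampled and sent through a first-in-first-out queue with exponential service times. They treated uniform, threshold-based, and zero-wait sampling. We give a short, self-contained proof of their three formulas, assuming for the first two that the queue is stable. Under these two policies, the lag of the monitor is eventually a reflected process rounded up to a grid. One gambler's ruin calculation gives the law of the reflected process, and the rounding error is uniform. The zero-wait formula is immediate in the same framework. No polygon area or packet waiting time is computed, and the limits hold almost surely and in $L^1$.

**Index Terms.** Real-time reconstruction, average distortion, age of information, Poisson process, reflection, martingale.

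## I. Introduction

A remote monitor sees a signal only through samples that reach it after a delay. Rare samples miss changes in the signal, while frequent samples congest the channel. Wang, Chen, and Ephremides [1] quantified this tradeoff for a Poisson counting process and an exponential server. Their main result is the set of three formulas in Table I [1, Theorems 1, 3, and 4]. Their proof cuts the distortion area into polygons and evaluates these with order statistics and mean waiting times. The $D/M/1$ waiting time is quoted, and the $E_\beta/M/1$ waiting time comes from the equilibrium of a two-dimensional Markov chain.

Two lines of work are close to this problem. On one hand, signal-independent sampling ties the error to the age of information, as shown for the Wiener process in [2]. The uniform-sampling formula is the event rate times the mean $D/M/1$ age found in [3]. Age formulas for general renewal sampling appear in [4], and shorter derivations in [5]. This is the shortest earlier route that we know. It still needs an identity relating the age to packet delays, followed by the equilibrium delay of the queue. Moreover, the reduction to age does not apply to threshold-based sampling, which depends on the signal.

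On the other hand, network calculus compares fluid and packetized systems path by path, which yields bounds on the age [6]. It also yields tail bounds on the peak distortion under uniform and threshold-based sampling [7]. These bounds do not give the exact averages.

In this work, we use a pathwise comparison that is exact. It develops the remark in [1] that uniform sampling is threshold sampling applied to time. The contributions are as follows.

*1) One calculation for two policies:* For a stable queue, the lag of the monitor stays within one sampling step of a reflected process. We know the lag modulo that step, so the comparison determines it (Lemma 1). The constants in Table I are exactly those that make an exponential of the unreflected process a martingale (Lemma 2). These two lemmas replace the polygon calculations and both equilibrium analyses.

*2) The formulas as limits:* We prove all three formulas almost surely and in $L^1$, starting from an empty system. Beyond basic properties of Poisson processes, we use only optional stopping and two standard ergodic theorems. For stable uniform sampling, we also recover and sharpen the lower bound of [1, Theorem 2] for interpolation between consecutive sample values.

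The tools are classical. The stationary reflected process is Loynes's construction [8]. The exponential martingale is the usual gambler's ruin argument; see [9], [10] for its use in queues. Making a rounding error uniform by a random offset is the idea of dithering [11]. The stationary laws are also known: the age law follows from [4], and the two processes compared under the threshold-based policy are the full-batch and partial-batch service queues of [12]. Our contribution is the rounding argument that connects these objects and proves the formulas directly.

Section II sets up the model, and Section III proves the two lemmas. Sections IV and V treat uniform and non-uniform sampling. Section VI concludes.

## II. System Model

Let $N(t)$ be a Poisson process of rate $\lambda>0$ with $N(0)=0$. The $i$th sample is taken at time $t_i$ and reaches the monitor at time $t_i'$, with $t_0=t_0'=0$. Samples pass through an initially empty first-in-first-out queue with one server. Service times are i.i.d. exponential with rate $\mu>0$, independent of $N$. We consider three policies.

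- *Uniform:* $t_i=id$, where $d=1/r$.
- *Threshold-based:* $t_i$ is the time at which $N$ reaches $i\beta$, for an integer $\beta\ge1$.
- *Zero-wait:* $t_1=0$ and $t_{i+1}=t_i'$.

Let $K(t)$ be the number of samples delivered by time $t$. The monitor displays $\hat N(t)=N(t_{K(t)})$.

**Definition 1.** The distortion is $D(t)=N(t)-\hat N(t)$. The average distortion equals $\Theta$ if
$$\Theta_T=\frac1T\int_0^T D(t)\,\mathrm dt\longrightarrow\Theta\qquad(T\to\infty)$$
almost surely and in $L^1$.

The passage to this limit is implicit in [1], where empirical means are replaced by expectations.

**Table I. The formulas of [1]**

| Policy | Stability condition | Average distortion |
|---|---|---|
| uniform | $r<\mu$ | $\Theta(r)=\lambda\left(\frac1{2r}+\frac{\sigma}{\mu(1-\sigma)}+\frac1\mu\right)$ |
| threshold-based | $\lambda<\beta\mu$ | $\Theta(\beta)=\lambda\left(\frac{\beta-1}{2\lambda}+\frac1{\mu(z_0^\beta-1)}+\frac1\mu\right)$ |
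| zero-wait | none | $\Theta_{zw}=2\lambda/\mu$ |

Here $\sigma=-\frac r\mu\mathcal W(-\frac\mu r e^{-\mu/r})$, where $\mathcal W$ is the principal branch of the Lambert function. The number $z_0$ is a zero of
$$p(z)=\tfrac\lambda\mu z^{\beta+1}-\left(1+\tfrac\lambda\mu\right)z^\beta+1$$
with $|z_0|>1$. Put $\theta=\mu(1-\sigma)$. Rearranging these definitions (Appendix A) gives $\theta>0$ and
$$\theta=\mu(1-e^{-\theta d}),\qquad \lambda(z_0-1)=\mu(1-z_0^{-\beta}).\tag{1}$$
We assume the stability conditions throughout. Without them, $\Theta_T\to\infty$ (Appendix A).

By memorylessness, we may drive the server by a Poisson process $M$ of rate $\mu$, independent of $N$. We call its points *ticks*. Each tick delivers the oldest packet present, if there is one. Extend $N$ and $M$ to independent Poisson processes on the whole real line, with $N(0)=M(0)=0$. Almost surely, no tick coincides with a jump of $N$ or a multiple of $d$.

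We use the following two ergodic theorems.

- **(E1)** Let $\xi=(\xi_k)_{k\in\mathbb Z}$ be i.i.d., let $S$ be the shift, and let $f(\xi)$ be integrable. Then $\frac1n\sum_{k=0}^{n-1}f(S^k\xi)\to\mathbb E\{f(\xi)\}$ almost surely and in $L^1$ [13, Ch. 6].
- **(E2)** Suppose an irreducible continuous-time Markov chain on $\{0,1,\dots\}$ has bounded rates and an invariant law with finite mean. Then its time average converges almost surely to that mean [14, Ch. 8].

## III. The Lag of the Monitor

In this section, we treat the first two policies together. Each takes a sample whenever a clock $C$ has advanced by a step $b$, where
$$(C(t),b)=\begin{cases}(t,\ d)&\text{for uniform sampling},\\ (N(t),\ \beta)&\text{for threshold-based sampling}.\end{cases}$$
Define the *lag* as $X(t)=C(t)-bK(t)$. The number of packets in the system is $\lfloor C/b\rfloor-K=\lfloor X/b\rfloor$. Hence $X$ rises with $C$ between ticks, and a tick acts on it by
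$$x\mapsto x-b\,\mathbf 1\{x\ge b\}.\tag{2}$$

We compare $X$ with the reflected process
$$Z(t)=W(t)-\inf_{-\infty<s\le t}W(s),\qquad\text{where } W(t)=C(t)-bM(t).$$
By stability and the strong law of large numbers, $W(t)/t$ tends to a negative constant as $t\to\pm\infty$. Thus $Z$ is finite. It also rises with $C$ between ticks, and a tick acts on it by
$$y\mapsto(y-b)^+.\tag{3}$$

**Lemma 1.** Let $X$ evolve as above from any $X(0)\ge0$. Each of the two inequalities
$$Z(t)\le X(t)<Z(t)+b,$$
once true, remains true. Almost surely, the first holds for all large $t$.

*Proof:* The difference $X-Z$ changes only at ticks. Suppose a tick takes $(X,Z)$ from $(x,y)$ to $(x',y')$. If $y\le x$, then $y'\le(x-b)^+\le x'$. If $x<y+b$, then either $x'=x<b\le y'+b$, or $x'=x-b<y\le y'+b$.

Finally, $Z$ vanishes at some positive time, since otherwise (3) would give $Z(t)=Z(0)+W(t)\to-\infty$. At that time, $Z\le X$. ∎

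**Lemma 2.** For every $t$, the variable $Z(t)$ is exponential with mean $1/\theta$ under uniform sampling. Under threshold-based sampling, $\Pr\{Z(t)\ge k\}=z_0^{-k}$ for $k=0,1,\dots$, so its mean is $1/(z_0-1)$.

*Proof:* We have $Z(t)=\sup_{u\ge0}[W(t)-W(t-u)]$. Reversing the Poisson processes about $t$ shows that this has the law of $\sup_{u\ge0}W(u)$.

Take $z=e^\theta$ or $z=z_0$, respectively. Then $\mathbb E\{z^{W(u)}\}$ equals
$$e^{u[\theta-\mu(1-e^{-\theta d})]}\qquad\text{or}\qquad e^{u[\lambda(z_0-1)-\mu(1-z_0^{-\beta})]},$$
which is $1$ by (1). Since $W$ has stationary independent increments, $z^{W(u)}$ is a martingale for $u\ge0$.

Fix $x>0$, an integer in the threshold case, and let $\tau=\inf\{u\ge0:W(u)\ge x\}$. The process $W$ rises continuously or by unit steps, so $W(\tau)=x$ when $\tau<\infty$. The stopped martingale is therefore bounded in modulus by $|z|^x$. On $\{\tau=\infty\}$ it tends to $0$, because $W(u)\to-\infty$. Optional stopping at $\min(u,\tau)$ and bounded convergence give
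$$1=z^x\Pr\{\tau<\infty\}.$$
As this holds for every such $x$, the supremum has the stated law. ∎

The proof allows $z_0$ to be complex and shows that $1/z_0=\Pr\{Z(0)\ge1\}$. Hence $z_0$ is unique and real.

## IV. Uniform Sampling Method

In this section, we first obtain the average distortion from the two lemmas. We then apply the same calculation to interpolation.

### A. The Average Distortion-Sampling Rate Function

The next lemma puts (E1) in the form that we need. It holds for any policy and any $d>0$.

**Lemma 3.** Let $A(t)\ge0$ be a fixed measurable function of $t\bmod d$ and of the positions of the ticks relative to $t$. Suppose that, almost surely,
$$0\le D(t)\le N(t)-N(t-A(t))\qquad(t\ge0),$$
with equality on the right for all large $t$. Then $\Theta=\frac\lambda d\int_0^d\mathbb E\{A(t)\}\,\mathrm dt$, provided this is finite.

*Proof:* Call the upper bound $D^*(t)$. Since $N$ and $M$ are independent, $\mathbb E\{D^*(t)\}=\lambda\mathbb E\{A(t)\}$. Apply (E1) with $f=\int_0^dD^*(t)\,\mathrm dt$, where $\xi_k$ records the increments of $(N,M)$ on $(kd,(k+1)d]$. This proves the claim for $D^*$ along multiples of $d$, and hence along all $T$, because $D^*\ge0$. The averages of $D$ have the same almost sure limit. They are dominated by those of $D^*$, so they also converge in $L^1$. ∎

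**Theorem 1.** Under uniform sampling with $r<\mu$,
$$\Theta(r)=\lambda\left(\frac1{2r}+\frac{\sigma}{\mu(1-\sigma)}+\frac1\mu\right).$$

*Proof:* Here $D(t)=N(t)-N(t-X(t))$ and $X(t)\equiv t\pmod d$. The only number in $[Z(t),Z(t)+d)$ congruent to $t$ is
$$X^*(t)=Z(t)+\big((t-Z(t))\bmod d\big).\tag{4}$$
Since $X(0)=0<Z(0)+d$, Lemma 1 gives $X\le X^*$, with equality for all large $t$.

For each fixed $y$, the residue $(t-y)\bmod d$ is uniform as $t$ runs over one period. The law of $Z(t)$ does not depend on $t$. Thus Fubini's theorem gives, for measurable $g\ge0$,
$$\frac1d\int_0^d\mathbb E\{g(X^*(t))\}\,\mathrm dt=\mathbb E\{g(Z(0)+U)\},\tag{5}$$
where $U$ is uniform on $[0,d)$ and independent of $Z(0)$. Lemma 3 with $A=X^*$ and Lemma 2 now give $\Theta(r)=\lambda(d/2+1/\theta)$. Finally, $1/\theta=\frac{\sigma}{\mu(1-\sigma)}+\frac1\mu$. ∎

### B. Reconstruction with Interpolation

This subsection is not needed for Table I. The interpolation algorithms of [1] insert intermediate counts between two deliveries. Accordingly, an *interpolation* is any measurable process $\tilde N$, causal or not, with
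$$N(t_{i-1})\le\tilde N(t)\le N(t_i)\qquad\text{for } t'_{i-1}\le t<t_i'.$$

**Theorem 2.** Under uniform sampling with $r<\mu$, every interpolation satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^T|N(t)-\tilde N(t)|\,\mathrm dt\ \ge\ \Theta_{\rm int}:=\frac{\lambda r}{\mu^2(1-\sigma)}$$
almost surely. An ideal interpolation that knows $N$ attains this value.

*Proof:* On $[t'_{i-1},t_i')$, the permitted value nearest to $N(t)$ is $N(\min(t,t_i))$, and $t-t_i=X(t)-d$. The least possible error is therefore $N(t)-N(t-(X(t)-d)^+)$. Apply Lemma 3 to this error with $A=(X^*-d)^+$. By (5), its average is
$$\frac\lambda d\int_0^d\mathbb E\{(Z(0)-u)^+\}\,\mathrm du=\frac\lambda d\int_0^d\frac{e^{-\theta u}}\theta\,\mathrm du=\frac{\lambda r}{\mu\theta}=\Theta_{\rm int},\tag{6}$$
where we used Lemma 2 and (1). ∎

Appendix B shows that the bound $\breve\Theta$ of [1, Theorem 2] is less than $\sigma\Theta_{\rm int}$. That bound therefore follows. It is described in [1] as attained by an ideal strategy, but no interpolation in the above sense attains it.

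## V. Non-Uniform Sampling Method

In this section, we prove the remaining two formulas of Table I.

### A. Threshold-Based Sampling Policy

Here a random initial offset takes the place of the average over one period.

**Theorem 3.** Under threshold-based sampling with $\lambda<\beta\mu$,
$$\Theta(\beta)=\frac{\beta-1}2+\frac1{z_0-1}=\lambda\left(\frac{\beta-1}{2\lambda}+\frac1{\mu(z_0^\beta-1)}+\frac1\mu\right).$$

*Proof:* The two expressions agree by (1). Since $\hat N=\beta K$, we have $D=X$. By (2), this is a Markov chain with bounded rates. It is irreducible, because it can climb to any higher state and descend from any multiple of $\beta$ to $0$.

Let $U$ be uniform on $\{0,\dots,\beta-1\}$ and independent of $(N,M)$. Let $X^*$ follow the same rule as $X$, starting from $X^*(0)=Z(0)+U$. This initial state is independent of the increments after time $0$, so $X^*$ is a Markov chain with the same rates. Now $X^*(t)\equiv X^*(0)+N(t)\pmod\beta$, and both inequalities of Lemma 1 hold at time $0$. Hence
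$$X^*(t)=Z(t)+\big((U+Z(0)+N(t)-Z(t))\bmod\beta\big).\tag{7}$$
Given $(N,M)$, the last term is uniform. So $X^*(t)$ has the law of $Z(0)+U$ for every $t\ge0$, and this law is invariant. By Lemma 2, its mean is $1/(z_0-1)+(\beta-1)/2$.

By (E2), the time averages of $X^*$ converge almost surely to this mean. They are nonnegative and all have this expectation, so they converge in $L^1$ by Scheffé's lemma. Conditioning on the event $X^*(0)=0$, which has positive probability, gives both conclusions for $D$. ∎

### B. Zero-Wait Sampling Policy

**Theorem 4.** Under zero-wait sampling, $\Theta_{zw}=2\lambda/\mu$.

*Proof:* Each tick after time $0$ delivers one sample and triggers the next. Let $A(t)$ be the time since the second most recent tick of the two-sided process $M$. Then $\hat N(t)=N((t-A(t))^+)$, and $t-A(t)>0$ from the second positive tick onward. Thus Lemma 3 applies. Looking backward from $t$, we see that $A(t)$ is the sum of two exponential variables of rate $\mu$. Its mean is $2/\mu$. ∎

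## VI. Conclusion

We have proved the three average-distortion formulas of [1] without computing a packet delay. For a stable queue under uniform or threshold-based sampling, the formula comes from two terms: the mean of a reflected process and the mean of a uniform rounding error. The Lambert function and the polynomial in Table I both express the condition that $z^{W(u)}$ is a martingale. The argument relies on exponential service, and we make no claim for other service laws.

## Appendix A. The Constants and the Unstable Range

Let $y=\mu d>1$. Then $w=\mathcal W(-ye^{-y})$ lies in $(-1,0)$, so $\sigma=-w/y$ lies in $(0,1)$ and $\theta>0$. The relation $we^w=-ye^{-y}$ reads $\sigma=e^{-y(1-\sigma)}=e^{-\theta d}$. This gives the first equation in (1).

If $\lambda<\beta\mu$, then $p(1)=0$, $p'(1)=\lambda/\mu-\beta<0$, and $p(z)\to\infty$ as $z\to\infty$. So $p$ has a zero greater than $1$. Multiplying $p(z_0)=0$ by $\mu z_0^{-\beta}$ gives the second equation in (1).

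Now suppose that $r\ge\mu$, or that $\lambda\ge\beta\mu$. Choose any $\theta>0$, or any $z>1$, and add independent ticks to raise the service rate to
$$\mu'=\frac{\theta}{1-e^{-\theta d}}>r\qquad\text{or}\qquad\mu'=\frac{\lambda(z-1)}{1-z^{-\beta}}>\frac\lambda\beta.$$
The new system is stable, and the chosen constant satisfies (1) with rate $\mu'$. Extra ticks cannot decrease $K$, so they cannot increase $D$. The proofs of Theorems 1 and 3 then give $\liminf\Theta_T\ge\lambda/\theta$, or $\liminf\Theta_T\ge1/(z-1)$, for the original system. Letting $\theta\downarrow0$ or $z\downarrow1$ along a sequence shows that $\Theta_T\to\infty$ almost surely.

## Appendix B. Comparison with the Interpolation Bound of [1]

In our notation, the bound of [1, Theorem 2] is
$$\breve\Theta=r\sigma\theta e^{-\lambda d}\sum_{n\ge1}\frac{(\lambda d)^n}{n!}\left(n\int_d^\infty\Big(x-\frac d2\Big)e^{-\theta x}\,\mathrm dx+\frac12\int_0^dxe^{-(\lambda+\theta)x}\sum_{m\ge1}\frac{(\lambda x)^m}{(m-1)!}\,\mathrm dx\right).$$
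Summing the two series gives
$$\breve\Theta=\sigma\lambda r\left[\int_d^\infty d\Big(x-\frac d2\Big)\theta e^{-\theta x}\,\mathrm dx+(1-e^{-\lambda d})\int_0^d\frac{x^2}2\,\theta e^{-\theta x}\,\mathrm dx\right].$$
The integral $\int_0^d(x-u)^+\,\mathrm du$ equals $x^2/2$ for $0\le x\le d$, and $d(x-d/2)$ for $x\ge d$. The bracket is therefore less than $\int_0^d\mathbb E\{(Z(0)-u)^+\}\,\mathrm du$. By (6), $\breve\Theta<\sigma\Theta_{\rm int}$.
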